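# Exact Conditions for the Convergence of Multiple-Timescales Reinforcement Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The payoff-based algorithm of Leslie and Collins, in which players adapt at different rates, converges in two-player zero-sum and partnership games. We determine exactly how far this extends to any number of players. Record whether each pair of players interacts as rivals, as partners, without restriction, or not at all, and rank the players by learning rate. With Boltzmann responses, the algorithm converges almost surely to a single Nash distribution in every game with this description if and only if three explicit graph configurations are absent. The convergent cases include all partnership games and all zero-sum polymatrix games, whatever the ranking, and a class of two-team games in which the ranking matters. A second exact criterion, for two-action games on directed graphs, gives the full extent of the known result for N-player matching pennies.

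## 1 Introduction

Leslie and Collins [16] proposed a reinforcement learning algorithm in which each player estimates the values of their actions from their own rewards, and moves towards a smooth best response on a timescale of their own. They proved convergence to the set of Nash distributions in two-player zero-sum games, two-player partnership games, N-player matching pennies and Shapley's game.

With three or more players their analysis rests on an assumption, called **C**, that the faster players have a unique globally stable response to the slower ones. This assumption concerns the dynamics rather than the game, and it fails even in partnership games. Their results therefore leave open which combinations of cooperation and conflict the algorithm can handle, and who should learn faster than whom.

We answer both questions by necessary and sufficient conditions, without changing the algorithm. Section 2 states the results. Section 3 supplies a convergence theorem which allows the fast variables several equilibria, and Section 4 uses it to prove sufficiency. Section 5 constructs a non-convergent game for every remaining case. Section 6 treats two-action games.

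### 1.1 Related work

Convergence with a common learning rate is known in two-player zero-sum and N-player partnership games [11, 16]. For related Q-learning schemes it is known in zero-sum polymatrix games [7, 15]. Sayin and Cetiner [21] allow unequal rates in zero-sum stochastic games, as do Maheshwari *et al.* [19] in Markov potential games, but both keep the ratios between players' rates bounded. Borkar [4] has extended his two-timescales theory [3] to fast dynamics without a unique equilibrium; the conclusion there is a differential inclusion rather than convergence to a point.

Networks which mix zero-sum and partnership games were studied computationally by Cai and Daskalakis [5]. For a team facing adversaries, Kalogiannis *et al.* [14] and Hollender *et al.* [13] give algorithms for approximate equilibria. We borrow from this literature the device of eliminating the adversaries to obtain a potential for the team. Czechowski and Piliouras [6] describe limit sets in two-action games where each player has at most one predecessor.

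The closest precursor of our two-action criterion is the graphical analysis in a later paper of Leslie and Collins [17]. The idea that removing the slowest player should leave no directed cycle is theirs; our contribution there is its necessity. Random-search rules such as that of Germano and Lugosi [9] reach equilibrium in much wider classes of games, but by a different mechanism. We know of no earlier exact classification for learning with player-dependent timescales.

### 1.2 Preliminaries

Players $1,\dots,N$ have finite action sets $A^i$ and rewards $r^i$, extended multilinearly. Let $T^i\subset\mathbb R^{A^i}$ consist of the vectors with coordinate sum zero. Gradients with respect to a mixed strategy $\pi^i$ are taken in $T^i$. Write $u^i(\pi)$ for the orthogonal projection onto $T^i$ of the vector of action values $r^i(\cdot,\pi^{-i})$.

Given temperatures $\tau_i>0$, put
$$v^i(x)=-\tau_i\sum_a x(a)\log x(a),\qquad \beta^i(q)=\operatorname*{argmax}_{x\in\Delta(A^i)}\{\langle x,q\rangle+v^i(x)\}.$$
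Thus $\beta^i(q)(a)$ is proportional to $e^{q(a)/\tau_i}$. A *Nash distribution* is a profile with $\pi^i=\beta^i(u^i(\pi))$ for every $i$, or equivalently
$$u^i(\pi)+\nabla v^i(\pi^i)=0. \tag{1}$$

We use two classical results, from [18] and [1] respectively.

**Theorem 1 (Łojasiewicz)** *If $f$ is real analytic near a critical point $p$, there are $C>0$ and $\nu>1$ such that $|f(y)-f(p)|\le C\|\nabla f(y)\|^\nu$ near $p$. A real analytic set with a non-isolated point contains a non-constant analytic arc.*

**Theorem 2 (Ax)** *If $y_1,\dots,y_d\in t\,\mathbb C[[t]]$, with $d\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

The following direct consequence is included only as a tool.

**Lemma 3** *A finite game has finitely many Nash distributions.*

**Proof** Use as coordinates $x$ the logarithms of the odds of each action against a reference action of the same player. Nash distributions form a compact set given by equations $x=R(e^x)$, where $R$ is a vector of rational functions. If this set is infinite, it contains a non-constant analytic arc $x(t)$.

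Choose a maximal $\mathbb Q$-independent family $y_1,\dots,y_d$ among the coordinates of $x(t)-x(0)$. Every coordinate of $e^{x(t)}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_d})$. By the equations, so is every coordinate of $x(t)$. This contradicts Theorem 2. ∎

We also use three elementary facts, in which $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$.

**E1** *If $a_n\geq0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n f_n$, then $a_n$ never exceeds the larger of its initial value and $\sup f_n$. If also $f_n\to0$, then $a_n\to0$.*

**E2** *If a bounded real sequence satisfies $w_{n+1}=w_n+\lambda_n(\alpha w_n+f_n)$, with $\alpha>0$ and $|f_n|\le E$, then $|w_n|\le E/\alpha$ throughout.*

**E3** *A sequence converges if its increments and its distance from a finite set both tend to zero.*

## 2 The learning algorithm and its convergent patterns

At step $n$ the players independently draw actions $a^i_n$ from $\pi^i_n$, and player $i$ observes only $R^i_n=r^i(a^1_n,\dots,a^N_n)$.

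**Multiple-timescales algorithm [16]**
$$\begin{aligned}
\pi^i_{n+1}&=(1-\lambda^i_n)\pi^i_n+\lambda^i_n\beta^i(Q^i_n),\\
Q^i_{n+1}(a)&=Q^i_n(a)+\mu_nI_{\{a^i_n=a\}}\{R^i_n-Q^i_n(a)\}.
\end{aligned}\tag{2}$$

The rates are deterministic, lie in $(0,1)$, and satisfy $\sum\lambda^i_n=\infty$, $\sum\mu_n^2<\infty$ and $\lambda^i_n/\mu_n\to0$. Each player has a *rank*. If $i$ has lower rank than $j$, we call $i$ *slower* and require $\lambda^i_n/\lambda^j_n\to0$. For equal ranks we require this ratio to have a finite positive limit. Both algorithms of [16] are included.

A *pattern* assigns to each pair of players a positive edge, a negative edge, or a possibly empty subset of the two directed arcs between them. A game *fits* the pattern if, for all $i\ne j$, $\xi\in T^i$, $\eta\in T^j$ and strategies $\pi^{-ij}$ of the other players,
$$\begin{aligned}
r^i(\xi,\eta,\pi^{-ij})&=r^j(\xi,\eta,\pi^{-ij})&&\text{if $ij$ is a positive edge},\\
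r^i(\xi,\eta,\pi^{-ij})&=-r^j(\xi,\eta,\pi^{-ij})&&\text{if $ij$ is a negative edge},\\
r^i(\xi,\eta,\pi^{-ij})&=0&&\text{if there is no edge $ij$ and no arc $j\to i$}.
\end{aligned}\tag{3}$$

When everyone else is held fixed, the ends of an edge thus face a game strategically equivalent to a partnership or zero-sum game. An arc $j\to i$ lets $j$ influence $i$ arbitrarily. Every game fits some pattern. We do not assume that the game is *polymatrix*, meaning that rewards are sums of two-player terms.

A *component* is a strongly connected component of the pattern, with edges usable in both directions. A path or cycle of edges is *odd* if it has an odd number of negative edges, and *even* otherwise. Paths do not repeat vertices. A ranked pattern is *admissible* if no component contains any of the following.

**O1** *An arc.*

**O2** *Both a positive edge and an odd cycle.*

**O3** *An odd path whose last edge is positive and on which no player is slower than the first.*

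We say that the algorithm *fails* if there is a non-empty open set of states $(\pi,Q)$ with the following property: starting from any of them at step $n_0$, the probability that $\pi_n$ approaches the set of Nash distributions tends to zero as $n_0\to\infty$. Starting at $n_0$ just discards the first $n_0$ rates, so failure rules out a general almost sure convergence theorem.

**Theorem 4** *Fix a ranked pattern and the temperatures.*

1. *Suppose the pattern is admissible. In every game fitting it, for all rates with the given ranks and every initial state, $\pi_n$ converges almost surely to a single Nash distribution, which may be random.*
2. *Suppose it is not admissible. There are a polymatrix game fitting it, and rates with the given ranks, for which the algorithm fails. If the ranks are distinct, it fails in this game for all rates with those ranks.*

Arcs within a component can be harmless when there are only two actions.

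**Theorem 5** *Fix a pattern with no edges, distinct ranks, and the temperatures. If every directed cycle passes through the slowest member of its component, the conclusion of Theorem 4(1) holds in every two-action game fitting the pattern. Otherwise there is a two-action polymatrix game fitting it in which the algorithm fails for all rates with those ranks.*

A connected signed graph without odd cycles splits into two *teams*, with positive edges inside the teams and negative edges between them [10]. A path is then odd exactly when its ends lie in different teams.

**Corollary 6** *Convergence in all games fitting a pattern holds*

1. *for every ranking if and only if each component has no arc and has edges of at most one sign;*
2. *for some ranking if and only if each component has no arc, and either has only negative edges or splits into two teams of which one has no internal edge.*

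**Proof** If a component without arcs has edges of both signs, two such edges meet. They form an **O3** path for some ranking. This gives the first statement.

For the second, consider an admissible component with a positive edge. It splits into teams. A shortest path from a slowest member to any positive edge, continued along that edge, must be even. Hence all positive edges lie in that member's team. Conversely, if one team has no internal edge, making all its members faster than the other team excludes **O3**. ∎

In particular, the algorithm converges in all N-player partnership games, the case left open in [16], and in all zero-sum polymatrix games. For a team with a common reward $r$ facing one adversary with reward $-r$, convergence is guaranteed exactly when at most one team member has rank at least that of the adversary.

All the probability needed for the proofs is in the next lemma. Write $\delta^i_n(a)=Q^i_n(a)-r^i(a,\pi_n^{-i})$.

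**Lemma 7** *The profiles $\pi_n$ eventually remain in a compact set of completely mixed profiles, and $\delta_n\to0$ almost surely. Moreover, fix such a compact set and $\delta>0$. If the algorithm starts there at step $n_0$ with $\|\delta_{n_0}\|_\infty\le\delta$, then $\mathbb P(\sup_{n\ge n_0}\|\delta_n\|_\infty\le2\delta)\to1$ as $n_0\to\infty$.*

**Proof** The $Q$ values are bounded, so the coordinates of $\beta^i(Q^i_n)$ are bounded away from zero. Hence so is $p_n=\pi^i_n(a)$, eventually in the first statement and from the start in the second. Dropping $i$ and $a$,
$$\delta_{n+1}=(1-\mu_np_n)\delta_n+\mu_nM_{n+1}+O(\max\nolimits_j\lambda^j_n),$$
where the $M_n$ are bounded martingale differences.

The tails $Z_n=\sum_{k\ge n}\mu_kM_{k+1}$ exist and tend to zero almost surely. Doob's inequality gives $\mathbb E\sup_{n\ge n_0}Z_n^2=O(\sum_{n\ge n_0}\mu_n^2)$. Since
$$\delta_{n+1}+Z_{n+1}=(1-\mu_np_n)(\delta_n+Z_n)+\mu_np_n\{Z_n+O(\max\nolimits_j\lambda^j_n/\mu_n)\},$$
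both claims follow from **E1**. ∎

Almost every sample path therefore satisfies
$$\pi^i_{n+1}=\pi^i_n+\lambda^i_n\{\beta^i(u^i(\pi_n))-\pi^i_n+o(1)\}. \tag{4}$$

## 3 Multiple timescales with several fast equilibria

A common Lyapunov function does not immediately settle the behaviour of (4), because the errors of a fast player may be much larger than the whole drift of a slow one. We deal with this one timescale at a time. The use of non-critical levels adapts an argument of Benaïm [2, Proposition 6.4].

Let $U=U^1\times\dots\times U^m$ be a product of open Euclidean sets, and measure distance by the largest Euclidean distance in a block. Consider
$$\theta^j_{n+1}=\theta^j_n+\lambda^j_n\{F^j(\theta_n)+o(1)\},\qquad j=1,\dots,m, \tag{5}$$
where $F$ is continuous, $\sum\lambda^1_n=\infty$, $\lambda^m_n\to0$ and $\lambda^j_n/\lambda^{j+1}_n\to0$. Let $V:U\to\mathbb R$ be analytic. For $0\le j\le m$ put $E_j=\{\theta:\nabla_lV(\theta)=0\text{ for all }l>j\}$, and assume the following.

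**L1** *At each point and for each $j$, either $F^j=\nabla_jV=0$ or $\langle\nabla_jV,F^j\rangle>0$.*

**L2** *For each $j\ge0$, only finitely many points of $E_j$ have any given first $j$ blocks.*

**Theorem 8** *Under **L1** and **L2**, a solution of (5) which stays in a compact subset of $U$ converges to a critical point of $V$.*

**Proof** The increments of $\theta_n$ tend to zero. We pass to subsequences freely.

A *window* is a sequence of integer intervals $[a_k,b_k]$ with $a_k\to\infty$. Its *$j$-length* is $\sum_{a_k\le n<b_k}\lambda^j_n$. It is *$j$-short* if this tends to zero, and every window counts as $0$-short. The first $j$ blocks move by $o(1)$ during a $j$-short window. A window of bounded $j$-length is $(j-1)$-short.

We prove the following by downward induction on $j$.

**S(j)** *Suppose $a_k\to\infty$, $\theta_{a_k}\to p\notin E_j$ and $\eta>0$. Along a subsequence there is a $j$-short window $[a_k,b_k]$ on which $\|\theta_n-p\|\le\eta$, and for which $\lim V(\theta_{b_k})>V(p)$.*

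Since $E_m=U$, **S(m)** is vacuous. We first derive two consequences of **S(j)**.

*(a) On a $j$-short window, $\liminf\{V(\theta_{b_k})-V(\theta_{a_k})\}\ge0$.*

Otherwise we may suppose that $V(\theta_{a_k})\to V_1$, that $V(\theta_{b_k})\to V_0<V_1$, and that the first $j$ blocks tend to some $x$ throughout the window. By **L2**, choose $\alpha\in(V_0,V_1)$ which is not the value of $V$ at any point of $E_j$ beginning with $x$.

Let $d_k$ be the last index in the window with $V(\theta_{d_k})\ge\alpha$. Then $\theta_{d_k}\to p$ with $V(p)=\alpha$, so $p\notin E_j$. Apply **S(j)** at $d_k$, with $\eta$ so small that $V>(\alpha+V_0)/2$ within $\eta$ of $p$. The resulting window ends after $d_k$ and before $b_k$, at a value above $\alpha$. This contradicts the choice of $d_k$.

*(b) Given $a_k\to\infty$, along a subsequence there is a $j$-short window $[a_k,b_k]$ for which $\theta_{b_k}$ tends to a point of $E_j$.*

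Take the supremum of the limits of $V(\theta_{b_k})$ over all subsequences and all $j$-short windows starting at $a_k$. A diagonal choice attains it, with $\theta_{b_k}\to q$ say. If $q\notin E_j$, then **S(j)** prolongs the window and exceeds the supremum.

We now deduce **S(j−1)** from **S(j)**. Let $\theta_{a_k}\to p\notin E_{j-1}$. If $p\notin E_j$, then **S(j)** already gives the result. So suppose that $p\in E_j$ and $\nabla_jV(p)\ne0$. Shrink $\eta$ so that the closed $\eta$-ball about $p$ lies in $U$, contains no other point of $E_j$ with the same first $j$ blocks as $p$, and satisfies
$$\langle\nabla_jV(\theta),F^j(\theta')\rangle\ge g>0\quad\text{for all $\theta,\theta'$ in the ball}. \tag{6}$$
Let $e_k\le\infty$ be the first $n\ge a_k$ with $\|\theta_n-p\|\ge\eta/2$. Let $s_k$ be the $j$-length of $[a_k,e_k]$.

Suppose first that $s_k\to0$ along a subsequence. Then $\theta_{e_k}\to q$, where $\|q-p\|=\eta/2$ and $q$ has the same first $j$ blocks as $p$. Hence $q\notin E_j$, and $V(q)\ge V(p)$ by (a). Applying **S(j)** at $e_k$ with radius $\eta/2$ completes the required window.

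Suppose instead that $\liminf s_k>0$, and take $0<s<\liminf s_k$. Run from $a_k$ for $j$-length $s+o(1)$ and then apply (b). This gives a window $[a_k,b_k]$ whose $j$-length tends to $s$, with $b_k<e_k$ and $\theta_{b_k}\to q_s\in E_j$. The first $j-1$ blocks of $q_s$ are those of $p$, and $q_s^j-p^j=O(s)$. Our choice of ball therefore forces $q_s\to p$ as $s\to0$.

Let $\tilde q_s$ be $q_s$ with its $j$th block replaced by $p^j$. By (5), (6) and the mean value theorem,
$$V(q_s)-V(\tilde q_s)\ge gs.$$
If $j=m$ then $\tilde q_s=p$. Otherwise $\nabla_lV(\tilde q_s)=O(s)$ for $l>j$, since these gradients vanish at $q_s$. Theorem 1, applied in the last $m-j$ blocks, gives $V(\tilde q_s)-V(p)=o(s)$. Thus $V(q_s)>V(p)$ for small $s$, proving **S(j−1)**.

Finally, (a) with $j=0$ shows that $V(\theta_n)$ converges. By **S(0)** every limit point then lies in $E_0$. This set is finite, so **E3** applies. ∎

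## 4 Games in which learning converges

We prove Theorem 4(1) along any path satisfying (4). Order the components so that arcs between them point forwards, and suppose inductively that the strategies in earlier components converge. The functions $u^i$ of the current component do not depend on later components. Replacing the earlier strategies by their limits changes (4) by $o(1)$, and preserves (3).

We may therefore assume that there is a single component. By admissibility it is a connected signed graph without arcs. We begin with its zero-sum parts, using a Lyapunov function of the kind found in [11, 12].

**Lemma 9** *Let $S$ be a set of players with no positive edge between them. Suppose that every outside neighbour of $S$ is slower than every member of $S$. For fixed completely mixed strategies of these neighbours, equations (1) for $i\in S$ have a unique solution, which depends analytically on those strategies. Every limit point of $\pi_n$ satisfies these equations.*

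**Proof** For any tangent vector $\xi$ supported on $S$, (3) gives
$$\sum_{i\in S}\langle\xi^i,Du^i(\pi)\xi\rangle=0. \tag{7}$$
The Hessians $\nabla^2v^i$ are negative definite. So for any $S'\subseteq S$, the map $\pi^{S'}\mapsto(u^i+\nabla v^i)_{i\in S'}$ has a derivative with negative definite symmetric part. Its domain is convex, so it has at most one zero. A zero exists by Brouwer's theorem, and is analytic in the other strategies by the implicit function theorem.

We prove the last claim rank by rank, starting with the fastest. Let $J$ be the members of $S$ of one rank, and assume the claim for the set $S^+$ of faster members. Write $x=\pi^J$, and let $p$ collect the strategies of the slower members and the outside neighbours. For $k\in J$, let $\hat u^k(x,p)$ be $u^k$ evaluated with $S^+$ at its unique equilibrium. By compactness and the inductive hypothesis, $u^k(\pi_n)=\hat u^k(x_n,p_n)+o(1)$.

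A variation $\xi$ of $x$ induces a variation $\eta$ of this equilibrium. Differentiating (1) for $S^+$ and applying (7) to $(\xi,\eta)$ gives
$$\langle\xi,D_x\hat u\,\xi\rangle=\sum_{l\in S^+}\langle\eta^l,\nabla^2v^l\,\eta^l\rangle\le0. \tag{8}$$

Write $\lambda^k_n=(\gamma_k+o(1))\lambda_n$ for $k\in J$, with $\gamma_k>0$. Put $b^k=\beta^k(\hat u^k)$ and
$$L_k=\langle b^k-x^k,\hat u^k\rangle+v^k(b^k)-v^k(x^k),\qquad L=\sum_{k\in J}\gamma_kL_k.$$
Then $L_k\ge0$, with equality only if $x^k=b^k$. Concavity gives $L_k\le\langle b^k-x^k,\hat u^k+\nabla v^k(x^k)\rangle$. In the direction $\xi^k=\gamma_k(b^k-x^k)$, the optimality of $b^k$ and (8) yield
$$D_xL\,\xi=\langle\xi,D_x\hat u\,\xi\rangle-\sum_k\gamma_k^2\langle b^k-x^k,\hat u^k+\nabla v^k(x^k)\rangle\le-(\min_k\gamma_k)L.$$

The increments of $x_n$ are $\lambda_n(\xi+o(1))$, and those of $p_n$ are $o(\lambda_n)$. Hence
$$L(x_{n+1},p_{n+1})\le(1-\lambda_n\min_k\gamma_k)L(x_n,p_n)+o(\lambda_n).$$
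By **E1**, $L(x_n,p_n)\to0$, which proves the claim for $J$. ∎

**Proof of Theorem 4(1)** If all edges are negative, apply Lemma 9 to the whole component. Otherwise the absence of **O2** splits it into two teams.

Let $K_i$ be the set of players reachable from $i$ by paths containing nobody slower than $i$. Call $i$ a *leader* if $K_i$ contains both ends of a positive edge, and a *follower* otherwise.

All leaders lie in one team. Indeed, take a shortest path in $K_i$ from a leader $i$ to a positive edge, and continue along that edge. Since **O3** is absent, this path is even, so $i$ belongs to the team containing the edge. The same argument applies to a fixed slowest player and any positive edge, so all positive edges lie in one team.

Next let $S$ be a connected component of the graph induced on the followers, and let $i$ be a slowest member of $S$. Then $S\subseteq K_i$. Each $j\in K_i$ has $K_j\subseteq K_i$ and so is a follower, whence $S=K_i$. Thus $S$ contains no positive edge, and its outside neighbours are leaders slower than $i$. By Lemma 9, the followers' strategies are $B(\theta_n)+o(1)$, where $\theta_n$ is the leaders' profile and $B(\theta)$ is the unique, analytic solution of the followers' equations (1).

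Set $\sigma_i=1$ on the leaders' team and $\sigma_i=-1$ on the other. By (3), the form $\sum_i\sigma_i\langle u^i,d\pi^i\rangle$ is closed. It therefore has a polynomial primitive $\Phi$, as in [20]. Define
$$\Psi(\pi)=\Phi(\pi)+\sum_i\sigma_iv^i(\pi^i),\qquad V(\theta)=\Psi(\theta,B(\theta)).$$
The followers' partial gradients of $\Psi$ vanish at $(\theta,B(\theta))$. So for a leader $i$, with $b^i=\beta^i(u^i(\theta,B(\theta)))$,
$$\nabla_iV=u^i+\nabla v^i(\theta^i)=\nabla v^i(\theta^i)-\nabla v^i(b^i).$$
By strict concavity, $\langle\nabla_iV,b^i-\theta^i\rangle>0$ unless both factors vanish.

Group the leaders into blocks by rank. Equation (4) takes the form (5), with drifts $\gamma_i(b^i-\theta^i)$ for constants $\gamma_i>0$, and we have just verified **L1**. A point $\theta\in E_j$, together with $B(\theta)$, gives a Nash distribution of the finite game obtained by freezing the first $j$ blocks. So Lemma 3 gives **L2**. By Theorem 8, $\theta_n$ converges to a critical point $\theta$ of $V$, and $\pi_n$ converges to the Nash distribution $(\theta,B(\theta))$. ∎

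**Remark** Suppose there is one component and all leaders, if any, have the same rank. Then Theorem 8 is needed only with $m=1$. Theorem 1 is not used, and Sard's theorem can supply the level $\alpha$. The proof then gives convergence to the set of Nash distributions for any $C^\infty$ smoothing functions with negative definite Hessian and infinite slope at the boundary. The zero-sum and partnership results of [16] are thus recovered for general smoothing too.

## 5 Games in which learning fails

We now prove Theorem 4(2). Number the players in increasing order of rank. If there is an **O3** path, break ties so that its first player precedes its other players. In this section "slower" refers to this strict order, for which the pattern is still inadmissible.

### 5.1 A nearly linear system

A *weight matrix* on a set $P$ of players is a real or complex matrix $W$ with zero diagonal such that

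- $W_{kj}=\overline{W_{jk}}$ on positive edges and $W_{kj}=-\overline{W_{jk}}$ on negative edges;
- $W_{jk}=0$ if there is no edge $jk$ and no arc $k\to j$.

For $S\subseteq P$ put $\Delta(S)=\det(I-W_{SS})$, with $\Delta(\emptyset)=1$. Call $S$ *stable* if all the *pivots*
$$d_k=\Delta(\{l\in S:l\ge k\})\big/\Delta(\{l\in S:l>k\}),\qquad k\in S,$$
are defined and have positive real part. The connection between nested minors and separated rates goes back to Fisher and Fuller [8]. For $j,k\notin S$ define the *gain through $S$* by
$$\kappa_{jk}=W_{jk}+W_{jS}(I-W_{SS})^{-1}W_{Sk}.$$
Schur's formula gives
$$1-\kappa_{jj}=\Delta(S\cup\{j\})/\Delta(S). \tag{9}$$

Distinguish a player $c\in P$. Let $\phi_c=\tanh$, applied separately to real and imaginary parts, and let $\phi_j$ be the identity for $j\ne c$. An *$\varepsilon$-run from $z^0$* is a sequence, real if $W$ is real, which starts within $\varepsilon$ of $z^0$ and satisfies
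$$z_j(n+1)=z_j(n)+\lambda^j_n\{\phi_j(h_j(n))-z_j(n)+e_j(n)\},\qquad h=Wz. \tag{10}$$
Here we require
$$|e_j(n)|\le\varepsilon,\qquad \lambda^j_n\le\varepsilon,\qquad \sum_n\lambda^j_n=\infty,\qquad \lambda^j_n\le\varepsilon\lambda^k_n\quad(j<k). \tag{11}$$
Constants in $O(\cdot)$ below depend only on $W$ and $z^0$.

**Lemma 10** *Let $S$ be stable, $M=I-W_{SS}$ and $s=\min S$. There are $C,\gamma>0$ such that the following holds for small $\varepsilon$ and rates as in (11). Suppose that, for $k\in S$ and $n_1\le n<n_2$,*
$$z_k(n+1)=z_k(n)+\lambda^k_n\{b_k(n)-(Mz_S(n))_k+f_k(n)\},$$
*with $\|f(n)\|\le E$ and $\|b(n+1)-b(n)\|\le E\lambda^s_n$. Then $\zeta=z_S-M^{-1}b$ satisfies*
$$\|\zeta(n_2)\|\le CE+C\|\zeta(n_1)\|\exp\Big(-\gamma\sum_{n_1\le n<n_2}\lambda^s_n\Big).$$

**Proof** Gaussian elimination from the last index gives $M=XY$, where $X$ is upper triangular with diagonal $(d_k)$ and $Y$ is lower triangular with unit diagonal. For $w=Y\zeta$,
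$$w_k(n+1)=(1-\lambda^k_nd_k)w_k(n)+\lambda^k_n\Big\{-\sum_{l>k}X_{kl}w_l(n)+O(E+\varepsilon\|w(n)\|)\Big\}.$$
Choose $\gamma$ so that $|1-\lambda d_k|\le1-2\gamma\lambda$ for all $k$ and all small $\lambda>0$. Choose rapidly increasing $\omega_k>0$ with $\omega_k\sum_{l>k}|X_{kl}|/\omega_l\le\gamma/2$, and put $\|w\|_*=\max_k\omega_k|w_k|$. For small $\varepsilon$ and a constant $C'$,
$$\omega_k|w_k(n+1)|\le(1-\gamma\lambda^k_n)\|w(n)\|_*+\gamma\lambda^k_nC'E.$$
So the positive part of $\|w\|_*-C'E$ is multiplied by at most $1-\gamma\lambda^s_n$ at each step. ∎

Suppose $P\setminus\{c\}$ is stable. The coordinate $z_c$ is bounded because $\tanh$ is. Lemma 10 with $b=0$ then bounds every $\varepsilon$-run, and every finite initial piece of one, by a constant $C_0$ independent of small $\varepsilon$.

Call $(W,c)$ *restless* if $P\setminus\{c\}$ is stable and there is a point $z^0$, with $z^0_c=1/2$, from which no $\varepsilon$-run converges when $\varepsilon$ is small enough.

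**Lemma 11** *If $(W,c)$ is restless, the conclusion of Theorem 4(2) holds. If also $W$ is real and the pattern has no edges, two actions per player suffice.*

**Proof** Scaling all rewards, values and temperatures together, assume $\tau_c=1$. Players outside $P$ have two actions and zero reward.

In the real case, an action of $j\in P$ is a string of $L_j$ signs, and $Z_j$ is their sum multiplied by $\sqrt{\tau_j/L_j}$. In the complex case, use two such strings for the real and imaginary parts of $Z_j$. The rewards
$$r^j=\operatorname{Re}\Big(\overline{Z_j}\sum_kW_{jk}Z_k\Big)$$
define a polymatrix game fitting the pattern.

Let $z_j$ be the mean of $Z_j$ under $\pi^j$. Under the smooth best response the signs are independent, and the mean of $Z_j$ is
$$R_j\tanh(h_j/R_j),\qquad R_j=\sqrt{\tau_jL_j}. \tag{12}$$
If $W$ is real and there are no edges, we can instead take $Z_j=\pm R_j$ and multiply $r^j$ by $\tau_j/R_j^2$. This gives the same response.

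Fix a small $\varepsilon$ and take $L_c=1$. For $j\ne c$, take $L_j$ so large that $R_j>|z_j^0|$ and (12) is within $\varepsilon/2$ of $h_j$ whenever $\|z\|\le C_0$. Choose $\delta$ so that value errors of size $2\delta$ change each mean response by at most $\varepsilon/2$.

Consider rates with $\lim\lambda^j_n/\lambda^k_n<\varepsilon$ for $j<k$. This is automatic for distinct ranks, and can be arranged for tied ranks by multiplying the rates by constants. Start at step $n_0$, close to a completely mixed profile with means $z^0$, and with value errors below $\delta$. These states form a non-empty open set.

By Lemma 7, with probability tending to one the errors stay below $2\delta$. Induction on $n$, using the bound $C_0$, then shows that the means form an $\varepsilon$-run. Hence $\pi_n$ does not converge. By Lemma 3 and **E3**, it does not approach the set of Nash distributions either. ∎

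### 5.2 Two sources of oscillation

The first mechanism is a rotation of the slowest player's strategy.

**Lemma 12** *Suppose that $c$ is slowest in $P$, that $S=P\setminus\{c\}$ is stable, and that $\kappa=\kappa_{cc}$ has positive real part and non-zero imaginary part. After row and column $c$ are multiplied by a suitable $t>0$, the pair $(W,c)$ is restless.*

**Proof** The scaling multiplies $\kappa$ by $t^2$. We can thus make $\operatorname{Re}\kappa-1$ positive and arbitrarily small while $\operatorname{Im}\kappa$ stays away from zero.

We claim that $g(z)=\tanh(\kappa z)-z$ then vanishes only at $0$. At a zero, $(\kappa-1)z=\operatorname{artanh}z-z$. Taking the real inner product with $z$, and using $x(\operatorname{artanh}x-x)\ge x^4/3$, gives
$$(\operatorname{Re}\kappa-1)|z|^2\ge|z|^4/6.$$
So $z$ is small. But also $|\operatorname{Im}\kappa|\,|z|\le|\operatorname{artanh}z-z|\le|z|^3$ for small $z$, which forces $z=0$. Fix such a $t$.

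Take $z^0_c=1/2$ and $z^0_S=(I-W_{SS})^{-1}W_{Sc}z^0_c$. Lemma 10, with $b=W_{Sc}z_c$, gives $h_c=\kappa z_c+O(\varepsilon)$ throughout a run. Thus
$$z_c(n+1)=z_c(n)+\lambda^c_n\{g(z_c(n))+O(\varepsilon)\}.$$
Choose $0<\rho<1/4$ with $\operatorname{Re}(\bar zg(z))>0$ for $\rho\le|z|\le2\rho$. For small $\varepsilon$, the modulus of $z_c$ cannot decrease in this annulus, and $z_c$ cannot jump across it. Hence $|z_c|\ge\rho$ always. A limit would satisfy $g(z_c)=O(\varepsilon)$, whereas $|g|$ is bounded away from zero on $|z|\ge\rho$. ∎

In the second mechanism, a slow player opposes a faster self-reinforcing group.

**Lemma 13** *Let $W$ be real, let $i\ne c$ be slowest in $P$, and let $S=P\setminus\{i,c\}$ be non-empty and stable. Suppose that*
$$\kappa_{ii}<1<\kappa_{cc},\qquad \Lambda:=(1-\kappa_{ii})(1-\kappa_{cc})-\kappa_{ic}\kappa_{ci}>0. \tag{13}$$
*Let $z^0_i=0$, $z^0_c=1/2$ and $z^0_S=(I-W_{SS})^{-1}W_{Sc}z^0_c$. Suppose also that $\varepsilon$-runs from $z^0$ satisfy*
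$$h_c=\kappa_{ci}z_i+\kappa_{cc}z_c+O(\varepsilon). \tag{14}$$
*Then $(W,c)$ is restless. Condition (14) holds automatically if $c$ is second slowest in $P$.*

**Proof** By (9), $S\cup\{i\}$ is stable, so runs are bounded. The last assertion follows from Lemma 10 with $b=W_{Si}z_i+W_{Sc}z_c$.

Write $x=z_i$ and $y=z_c$. At a rest point of (10) without errors, eliminating the linear variables gives
$$y=\tanh\Big(\Big(1-\frac{\Lambda}{1-\kappa_{ii}}\Big)y\Big).$$
The coefficient is less than one, so the origin is the only rest point.

Fix a small $\rho>0$, and then a sufficiently small $\varepsilon\le\rho^4$. Suppose an $\varepsilon$-run converges. Its limit solves the rest point equations to within $\varepsilon$, so by compactness it lies within $\rho/2$ of the origin. There is therefore a last step $n_1$ with $\max(|x|,|y|)>\rho$. Since increments are $O(\varepsilon)$, we have $|x|,|y|\le2\rho$ for all $n\ge n_1$.

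Put $\alpha=\kappa_{cc}-1$ and $w=\kappa_{ci}x+\alpha y$. For $n\ge n_1$, (14) and $\tanh h=h+O(|h|^3)$ give
$$w(n+1)=w(n)+\lambda^c_n\{\alpha w(n)+O(\rho^3)\}.$$
By **E2**,
$$y=-\kappa_{ci}x/\alpha+O(\rho^3)\qquad(n\ge n_1). \tag{15}$$

Now apply Lemma 10 with $b=(W_{Si}-W_{Sc}\kappa_{ci}/\alpha)x$ and $E=O(\rho^3)$. Let $n_2$ be the first step at which its exponential factor is at most $\rho^3$. For $n\ge n_2$ we obtain $h_i=(\kappa_{ii}-\kappa_{ic}\kappa_{ci}/\alpha)x+O(\rho^3)$, and so
$$x(n+1)=x(n)+\lambda^i_n\{(\Lambda/\alpha)x(n)+O(\rho^3)\}.$$
By **E2** again, $x(n_2)=O(\rho^3)$. Between $n_1$ and $n_2$, (11) limits the movement of $x$ to $O(\varepsilon\log(1/\rho))=O(\rho^3)$. Together with (15), this makes both $x(n_1)$ and $y(n_1)$ of order $\rho^3$. For small $\rho$ this contradicts the choice of $n_1$. ∎

### 5.3 The three obstructions

It remains to find a restless pair in every inadmissible pattern. Weights not mentioned below are zero. We specify the weight of an edge in one direction only, since its sign determines the other.

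**Lemma 14** *Let $p_0\dots p_{m+1}$ be a path whose slowest player is $p_0$ and whose only positive edge is the last. Suppose no terminal segment, including the whole path, is an **O3** path. Then it carries real weights for which $S=\{p_1,\dots,p_{m+1}\}$ is stable and $\kappa_{p_0p_0}>0$.*

**Proof** Give $p_tp_{t+1}$ weight $b_t$, and put $\Delta_t=\Delta(\{p_t,\dots,p_{m+1}\})$. Then
$$\Delta_{m+1}=1,\qquad\Delta_m=1-b_m^2,\qquad\Delta_t=\Delta_{t+1}+b_t^2\Delta_{t+2}\quad(t<m).$$
Choosing $b_m,\dots,b_0$ successively large gives $\Delta_t$ the sign $(-1)^{m+1-t}$.

Each set $\{l\in S:l\ge k\}$ splits into maximal segments of the path, and its determinant is the product of theirs. A segment without the last edge has a skew-symmetric weight matrix, and so has positive determinant. A segment $p_t\dots p_{m+1}$ containing the last edge is preceded by a player $p_{t-1}$ slower than all its members. By hypothesis the number $m+1-t$ of negative edges on $p_{t-1}\dots p_{m+1}$ is even, so $\Delta_t>0$. Hence $S$ is stable.

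The hypothesis also makes $m$ even. Thus $\Delta_0<0<\Delta_1$, and (9) gives $\kappa_{p_0p_0}>1$. ∎

**Proof of Theorem 4(2)** By Lemma 11 it suffices to verify the hypotheses of Lemma 12 or Lemma 13.

*Case 1: there is an arc within a component.* Complete the arc to a directed cycle by a shortest return route. Let $P$ be its vertex set, $l$ its length, $c$ its slowest player and $S=P\setminus\{c\}$. Give the chosen arc a complex weight $\omega$. Give the other links, in the direction of travel, a small weight $\eta>0$.

The only directed cycle of non-zero weights through the chosen arc is the whole cycle. So the determinants of proper subsets of $P$ do not involve $\omega$, and $S$ is stable for small $\eta$. On the other hand, $\Delta(P)$ is affine in $\omega$ with slope $-\eta^{l-1}$. By (9) we can choose $\omega$ to make $\kappa_{cc}=1+\sqrt{-1}$, and Lemma 12 applies.

*Case 2: there is an **O3** path.* Take a shortest one, $p_0\dots p_{m+1}$. Let $i=p_0$, and let $c=p_q$ be its second slowest player. The segment $p_0\dots p_q$ is odd. This is clear if $q=m+1$; otherwise minimality forces $p_q\dots p_{m+1}$ to be even.

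Put $W_{p_tp_{t+1}}=\eta$ for $t<q$, and let $S_1=\{p_1,\dots,p_{q-1}\}$. For small $\eta>0$ this set is stable, and the gains through it satisfy
$$|\kappa_{ii}|<1,\qquad|\kappa_{cc}|<1,\qquad\kappa_{ic}=-\kappa_{ci}=\eta^q/\Delta(S_1)\ne0.$$

We now raise $\kappa_{cc}$ using a parameter $t>0$.

- If $q\le m$, adjoin the part of the path from $c$ up to and including the next positive edge. By minimality, Lemma 14 applies to it. Use the weights from that lemma, with the first multiplied by $t$. This adds a positive multiple of $t^2$ to $\kappa_{cc}$ and leaves the other three gains unchanged. The set $S$ consists of two stable sets with no weights between them, so it is stable.
- If $q=m+1$, multiply the weight of the last edge by $t$. This edge is positive, so $\kappa_{cc}=t^2\eta^2(1+O(\eta))$ is a positive multiple of $t^2$. The gains $\kappa_{ic}$ and $\kappa_{ci}$ are multiplied by $t$, while $\kappa_{ii}$ and the stability of $S=S_1$ are unaffected.

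In either case $\kappa_{cc}=1$ at some $t>0$, and there $\Lambda=\kappa_{ic}^2>0$. A slightly larger $t$ gives (13), and Lemma 13 applies.

*Case 3: **O2** occurs, but **O1** and **O3** do not.* Let $P$ be the component concerned, $c$ its slowest player and $S=P\setminus\{c\}$. Apply Lemma 14 to a shortest path from $c$ to a positive edge, continued along that edge. This gives weights on $P$ for which $S$ is stable and $\operatorname{Re}\kappa_{cc}>0$. Both conditions are open in the real vector space of complex weight matrices.

By (9), $\operatorname{Im}\kappa_{cc}$ vanishes exactly when the real polynomial $\operatorname{Im}\{\Delta(P)\overline{\Delta(S)}\}$ does. If this polynomial is not identically zero, a small perturbation meets the hypotheses of Lemma 12. So it suffices to find one weight matrix with $\operatorname{Im}\kappa_{cc}\ne0$.

Take an odd cycle, of length $l$, and a shortest path to it from $c$, of length $d\ge0$. Give one edge of the cycle weight $\eta\sqrt{-1}$, and all the other edges of the cycle and path weight $\eta$. For small $\eta$, the geometric series expresses $\kappa_{cc}$ as the sum of the products of weights along walks from $c$ to $c$ which avoid $c$ in between.

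A walk has non-real weight only if it uses the special edge an odd number of times. The edges used an odd number of times form a subgraph with even degrees, so such a walk uses every edge of the cycle. Its length is therefore at least $l+2d$. Exactly two such walks have this length, and each is the reverse of the other.

Reversal conjugates the weight of these walks and, since the cycle is odd, changes its sign. Their two imaginary weights are therefore equal. Hence
$$\operatorname{Im}\kappa_{cc}=\pm2\eta^{l+2d}+O(\eta^{l+2d+1}),$$
which is non-zero for small $\eta$. ∎

## 6 Two-action games

**Proof of Theorem 5** Suppose first that the cycle condition holds. As in Section 4, we reduce to one component. Let $i$ be its slowest member, and let $x_n$ be the probability that $i$ plays their first action.

The graph without $i$ has no directed cycle, so list its players with all arcs between them pointing forwards. Define $b^k(x)$ recursively as the smooth best response of $k$ when $i$ plays $x$ and each earlier player $l$ plays $b^l(x)$. These functions are analytic on $\mathbb R$. Since $b^k(x_{n+1})-b^k(x_n)=o(\lambda^k_n)$, induction along the list using (4) and **E1** gives $\pi^k_n-b^k(x_n)\to0$. Therefore
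$$x_{n+1}=x_n+\lambda^i_n\{f(x_n)-x_n+o(1)\}$$
for an analytic $f:\mathbb R\to(0,1)$. The function $f(x)-x$ has finitely many zeros. Theorem 8, with $m=1$ and $V'(x)=f(x)-x$, shows that $x_n$ converges to one of them. So $\pi_n$ converges to a Nash distribution.

Now suppose that a directed cycle avoids the slowest member of its component. Every arc of that component lies on a directed cycle. If intersecting cycles always had the same slowest player, connectedness would give all its cycles the same slowest player, contrary to our supposition. So there are intersecting cycles $\Gamma$ and $\Gamma'$, with slowest players $c$ and $i$ respectively, such that $i$ is slower than $c$.

In particular $i\notin\Gamma$. Follow $\Gamma'$ backwards and forwards from $i$ until it meets $\Gamma$. This gives a directed route through $i$ which meets $\Gamma$ only at its ends, and these ends may coincide. Let $P$ consist of the players on this route and on $\Gamma$. Give the arcs of the route and of $\Gamma$ weight $1$, except for weight $5/4$ on the arc of $\Gamma$ entering $c$ and weight $-1$ on the arc entering $i$.

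The weighted graph on $S=P\setminus\{i,c\}$ has no directed cycle, so all its pivots equal one. Summing over paths gives
$$\kappa_{cc}=\tfrac54,\qquad\kappa_{ic}=-1,\qquad\kappa_{ci}\in\{1,\tfrac54\},\qquad\kappa_{ii}\in\{0,-1\}.$$
Hence $\Lambda\ge1/2$, and (13) holds.

To check (14), go in order through the interior players of the route after $i$, and then through the other players of $\Gamma$, starting after $c$. Inductively, each player of the first group has input within $O(\varepsilon)$ of a linear function of $z_i$, and is faster than $i$. Each player of the second group has input within $O(\varepsilon)$ of a linear function of $(z_i,z_c)$, and is faster than both $i$ and $c$. Lemma 10, applied to one player at a time, shows that each stays within $O(\varepsilon)$ of that linear function. These players, together with $i$, supply all the inputs to $c$. So (14) holds, and Lemmas 13 and 11 complete the proof. ∎

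## 7 Conclusion

We have determined every ranked pattern on which the multiple-timescales algorithm is guaranteed to converge. Each component must either be a zero-sum network, or consist of two teams with all its leaders on one side. On these patterns the strategies converge to a single Nash distribution, and assumption **C** is not needed. On every other pattern, pairwise interactions already suffice to prevent convergence.

The results also show when players can safely choose their timescales at random, as suggested in [16]. With arbitrary action sets, each component must have no arc and edges of only one sign. For two-action games on a directed graph, each component must be a single player or a single directed cycle, as in N-player matching pennies.

The classification has three limits. It concerns all games fitting a pattern, so particular games on an inadmissible pattern, such as Shapley's, may still converge. Failure is proved with high probability from an open set of states, not from every state. Finally, the full statement is for Boltzmann responses. Whether it holds for all smoothing functions, when the fast players may have a continuum of equilibria, is not settled here.
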